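# Balanced Subsampling for Fully Efficient Compute-Budgeted Double Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When double machine learning (DML) must fit its nuisance functions and evaluate its score on $r$ out of $n$ observations, the available theory gives an error of order $r^{-1/2}$. We determine the best error that this budget allows. Suppose that one working sample must serve $N$ covariate specifications and every target population in a learner class whose products have entropy exponent $\gamma<2$. We construct a weighted subsample on which DML has error of order
$$n^{-1/2}+r^{-1/2}\min(1,N/r)^{1/\gamma-1/2}.$$
When the exponent is sharp, no selection rule and no estimator can do better, up to a logarithmic factor. Full-data efficiency, with valid Wald intervals, is therefore reached at about $n^{\gamma/2}N^{1-\gamma/2}$ rows. For tree ensembles this budget is $\sqrt{nN}$ up to logarithms, and the rows can be selected in time nearly linear in $n$. For Hölder classes of smoothness $s>d/2$, examining targets one at a time lowers the optimal budget for one specification to $n^{d/(2s+d)}$.

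## 1 Introduction

A causal study of a large database rarely ends with one estimate. Analysts change the adjustment set, retune the learners and examine many subpopulations. If each step returns to all $n$ records, computation limits how much of this can be done. A working sample of $r\ll n$ records removes that limit, and the question is how much precision it must give up.

Qu, Xu and Zhang (2026) pose this problem for DML (Chernozhukov et al., 2018). They require both nuisance fitting and score evaluation to use only the working sample. Their method, UD-DML, matches treated and control units to a common low-discrepancy skeleton without looking at outcomes. Under high-level calibration and transport conditions it is asymptotically normal at rate $r^{-1/2}$. The loss can be large: one of their simulations has root mean squared error $0.034$, against $0.004$ for the full data.

Most subsampling methods share this rate, including model-based optimal subsampling (Wang, Zhu and Ma, 2018). Full efficiency can be recovered by returning to the whole dataset after the fit, as in the one-step method of Su and Wang (2024) and the causal methods reviewed by Qu et al. That return has to be repeated for each new analysis.

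The closest alternative comes from discrepancy theory. Carefully chosen subsets approximate families of averages better than random ones do (Matoušek, Welzl and Wernisch, 1993; Mendelson, 2011; Dwivedi and Mackey, 2024). Gong, Choi and Dwivedi (2024) use this to accelerate kernel regression on about $\sqrt n$ points. Balanced sampling (Deville and Tillé, 2004) and balanced experiments (Harshaw et al., 2024) combine approximation with unbiasedness. These results do not identify the budget needed for efficient inference when the nuisance functions must be learned on the same rows.

We make three contributions.

1. We construct a working sample on which DML reproduces the efficient full-data expansion for all specifications and targets. The design is unbiased and, up to a constant, no more variable than random sampling. It therefore also supports arbitrary cross-fitted learners.
2. We prove matching lower bounds for every selection rule and every estimator. They identify the budget for root-$n$ inference and its dependence on the number of specifications. They also show that outcome-blind rules cannot improve on $r^{-1/2}$.
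3. We give fast algorithms for tree ensembles and smooth functions. In the smooth case, orthogonality and cross-fitting give efficient inference from a sample too small to approximate the class uniformly at the root-$n$ scale.

The design builds on the Gaussian projection of Rothvoss (2017) and the small-ball method of Kuelbs and Li (1993) and Li and Linde (1999). The lower bound uses an encoding argument of the kind developed for data sketches (Liberty et al., 2016).

Section 2 gives the method and the general theory. Section 3 treats the two learner classes, and Section 4 discusses scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 DML on a Weighted Working Sample

Let $O_i=(Y_i,W_i,X_i)$, $i=1,\dots,n$, be i.i.d. with law $P$, where $|Y|\le1$ and $W\in\{0,1\}$. Write $P_n$ for the empirical measure, $\|\cdot\|$ for the $L_2(P)$ norm and $A_g=1\{W=g\}$. Throughout, $2\le r\le n$ and suprema are assumed measurable. Constants $c,C$ depend only on the constants in the assumptions, and never on $n,r,N$ or $P$.

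Specification $j\in\{1,\dots,N\}$ adjusts for features $Z_j=T_j(X)\in\mathcal Z$, such as a subset of the covariates. Its nuisance functions are
$$m_{jg}(z)=E(Y\mid W=g,Z_j=z),\qquad w_{jg}(z)=1/P(W=g\mid Z_j=z).$$
Its doubly robust pseudo-outcome is
$$\psi_j=m_{j1}-m_{j0}+A_1w_{j1}(Y-m_{j1})-A_0w_{j0}(Y-m_{j0}).$$
A weight function $a=a(Z_j)$ defines a target population. Put
$$\theta_j(a)=\frac{P(a\psi_j)}{Pa},\qquad \varphi_{j,a}=\frac{a\{\psi_j-\theta_j(a)\}}{Pa}.$$
Under unconfoundedness given $Z_j$, $\theta_j(a)$ is a weighted average treatment effect. The choice $a=1$ gives the average treatment effect, and an indicator gives a subgroup effect. The function $\varphi_{j,a}$ is the nonparametric efficient influence function (Hirano, Imbens and Ridder, 2003).

**Assumption 1 (Learner class).**

(i) $\mathcal F$ is a convex symmetric class of functions on $\mathcal Z$, bounded by $M$ and containing the constant $2$. Let $\mathcal G$ be the absolutely convex hull of the products of six members of $\mathcal F$. For some $\gamma\in(0,2)$, its covering numbers satisfy
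$$\sup_Q\log\mathcal N(\epsilon,\mathcal G,L_2(Q))\le A\epsilon^{-\gamma}\qquad(\epsilon>0).$$

(ii) All $m_{jg}$ and $w_{jg}$ belong to $\mathcal F$.

The covariate distribution is unrestricted. If $\mathcal F$ is a ball in a normed algebra, part (i) is an entropy bound on $\mathcal F$ itself. The condition $\gamma<2$ then says that the least squares rate $n^{-1/(2+\gamma)}$ is faster than $n^{-1/4}$. Part (i) also holds, for some $\gamma<2$, for $\ell_1$-bounded ensembles of any bounded VC class of base learners (van der Vaart and Wellner, 1996, Theorem 2.6.9).

Fix $\epsilon_0\in(0,1/4]$. The targets are the functions $a\in\mathcal F$ with $Pa\ge\epsilon_0$, and $\sup_a$ refers to this set.

A working sample is a probability measure $P_S=\sum_{i\in S}\lambda_i\delta_{O_i}$ with $|S|\le r$. For each $j$ and $g$, we fit $\hat m_{jg},\hat w_{jg}\in\mathcal F$ using the respective losses
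$$P_S\{A_g(Y-f)^2\},\qquad P_S(A_gf^2-2f).\tag{1}$$
The second is the Riesz regression loss (Chernozhukov et al., 2021). Any fitting method is allowed if its losses exceed those of the true functions by at most a tolerance $\zeta$. With the fitted pseudo-outcome $\hat\psi_j$ and $\hat D=\max(P_Sa,\epsilon_0/2)$, define
$$\hat\theta_j(a)=\frac{P_S(a\hat\psi_j)}{\hat D},\qquad \hat\sigma_j^2(a)=\frac{P_S[a^2\{\hat\psi_j-\hat\theta_j(a)\}^2]}{\hat D^2}.\tag{2}$$

### 2.2 Balanced Causal Subsampling

Every function averaged in (1) and (2) lies in a constant multiple of
$$\mathcal H_j=\Big\{\sum_{g=0}^1\sum_{t=0}^2A_gY^tf_{gt}(Z_j):f_{gt}\in\mathcal G\Big\}.$$
This class is bounded, convex and symmetric, and has uniform entropy at most $C\epsilon^{-\gamma}$. Define the discrepancy and its intended size by
$$\Delta_j=\sup_{h\in\mathcal H_j}|(P_S-P_n)h|,\qquad \rho(r,N)=r^{-1/2}\min(1,N/r)^{\kappa},\qquad \kappa=\frac1\gamma-\frac12.$$

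The design moves weight among rows until most weights vanish. Given a cap $1/L$, call row $i$ *free* if $0<\lambda_i<1/L$, and put $b_i=\min(\lambda_i,1/L-\lambda_i)$.

A *move* on a group $J$ of $m$ free rows draws a standard Gaussian vector in $\mathbb R^J$ and computes its Euclidean projection $u$ onto the convex set defined by
$$|u_i|\le1,\qquad \sum_{i\in J}b_iu_i=0,\qquad \max_j\sup_{h\in\mathcal H_j}\Big|\sum_{i\in J}b_iu_ih(O_i)\Big|\le C_1\frac mL\rho(m,N).\tag{3}$$
It then replaces $\lambda_i$ by $\lambda_i+b_iu_i$. The first two constraints keep the weights valid, and the third keeps all losses and scores nearly unchanged.

### 2.3 Algorithm, Tuning, and Computational Cost

**Algorithm 1 (Balanced DML).**

*Phase 1: selection.*

1. If $r<C_0N$, draw $r$ rows with replacement, give each draw weight $1/r$, and go to Phase 2.
2. Set $\lambda_i=1/n$. Let $k_*$ be the least integer with $n2^{-k_*}\le r/2$. Put $L_k=n2^{k-1-k_*}$ and $B_k=\lfloor\min(L_k,k^4L_1)/2\rfloor$.
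3. For stages $k=k_*,\dots,1$, use the cap $1/L_k$. While more than $L_k$ rows are free, perform a *sweep*: split the free rows into groups with sizes in $[B_k,2B_k)$, and apply independent moves to the groups.
4. Keep the rows with positive weight.

*Phase 2: fitting.* For any specification, fit the nuisance functions by (1).

*Phase 3: inference.* For any target, report $\hat\theta_j(a)\pm z\,\hat\sigma_j(a)/\sqrt n$, where $z$ is the normal quantile.

The constants $C_0,C_1$ depend only on $A$ and $\gamma$. Phase 1 is run once and fits no nuisance function. It solves $O(n/r)$ convex programs in expectation, each with $O(r\log^4n)$ variables. Section 3 replaces these programs by elementary updates for two important classes. Phases 2 and 3 use only the retained rows, although the standard error is divided by $\sqrt n$.

### 2.4 Design Guarantees and Root-$n$ Inference

The first result concerns the design alone.

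**Theorem 1 (Balance and robustness).** *Under Assumption 1(i), for every dataset, Phase 1 returns a working sample of at most $r$ rows with*
$$\max_jE\Delta_j\le C\rho(r,N).$$
*Moreover, for every function $h$,*
$$E(P_Sh)=P_nh,\qquad \operatorname{Var}(P_Sh)\le C\,P_nh^2/r.\tag{4}$$
*These expectations are over the randomisation of the design.*

A discrepancy $\Delta_j$ permits nuisance errors of order $\Delta_j^{1/2}$. Orthogonality multiplies two such errors, so their effect on the estimate is again of order $\Delta_j$.

**Theorem 2 (Full-data efficiency).** *Under Assumption 1, any working sample satisfies, for each $j$,*
$$E\sup_a\big|\hat\theta_j(a)-\theta_j(a)-P_n\varphi_{j,a}\big|\le C\{E\Delta_j+\zeta+n^{-2/(2+\gamma)}\}.\tag{5}$$
*For Algorithm 1, suppose that $N\le n$, $\zeta=o(n^{-1/2})$ and $r/r_*\to\infty$, where*
$$r_*=n^{\gamma/2}N^{1-\gamma/2}.$$
*Then the right side of (5) is $o(n^{-1/2})$. For each target with $P\varphi_{j,a}^2$ bounded away from zero,*
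$$\sqrt n\,\{\hat\theta_j(a)-\theta_j(a)\}/\hat\sigma_j(a)\xrightarrow{d}N(0,1).$$

For comparison, fitting on a random subsample gives a product of nuisance errors of order $r^{-2/(2+\gamma)}$. The usual DML argument then needs $r\gg n^{(2+\gamma)/4}$, as well as score evaluation on all $n$ rows. With $N=1$, Theorem 2 needs polynomially fewer rows for every $\gamma<2$.

Property (4) gives a guarantee for learners outside $\mathcal F$, and for a misspecified class. Take $n$ even, split the data into halves, and run Phase 1 on each with budget $\lfloor r/2\rfloor$. On each working sample, average the pseudo-outcome built from fits that use only the other half. Let $\tilde\theta_j$ be the mean of the two averages.

**Theorem 3 (Arbitrary learners).** *Suppose that Assumption 1(i) holds and that the true and fitted nuisance functions are bounded by $M$. Let the fits satisfy $E\|\hat m_{jg}-m_{jg}\|^2\le\epsilon_m^2$ and $E\|\hat w_{jg}-w_{jg}\|^2\le\epsilon_w^2$. Then*
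$$E|\tilde\theta_j-P_n\psi_j|\le C\Big[\inf_{t\ge0,\ h\in t\mathcal H_j}\Big\{t\rho(r,N)+\frac{\|\psi_j-h\|}{\sqrt r}\Big\}+\frac{\epsilon_m+\epsilon_w}{\sqrt r}+\epsilon_m\epsilon_w\Big].$$

Taking $t=0$ recovers the guarantee for random subsampling. Under Assumption 1(ii), any learners with errors $o(n^{-1/4})$ give an efficient estimator once $r\gg r_*$ and $r\ge\sqrt n$.

### 2.5 The Optimal Budget

A *summary* is any randomised rule that reads all $n$ rows and returns at most $r$ of them, their indices, and a message with at most $n^{4r}$ possible values. An estimator is any function of the summary, $j$ and $a$. Computation is unrestricted. Algorithm 1 is included, because rounding its weights to multiples of $n^{-3}$ changes $\Delta_j$ by $O(n^{-2})$.

Take $X=(Z_1,\dots,Z_N)$, and let $P$ range over the laws satisfying Assumption 1(ii). The simultaneous and pointwise minimax risks are
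$$R_{\rm sim}=\inf\sup_{P,j}E\sup_a|\hat\theta_j(a)-\theta_j(a)|,\qquad R_{\rm pt}=\inf\sup_{P,j,a}E|\hat\theta_j(a)-\theta_j(a)|.$$
The infima are over summaries and estimators. The first risk covers targets chosen after inspecting the working sample. The second covers targets chosen independently of it.

The next condition says that the exponent $\gamma$ is attained.

**Assumption 2 (Richness).** There is $c_0\in(0,1/2]$ with the following property. For each $v\ge1$ there are distinct points $z_0,\dots,z_v$ on which members of $\mathcal F$ take the values $(0,c_0,\dots,c_0)$ and, for every $t\in\{\pm1\}^v$, the values $c_0v^{-1/\gamma}(0,t_1,\dots,t_v)$.

**Theorem 4 (Lower bounds).** *Let $\mathcal F$ be convex and symmetric, contain the constant $2$, and satisfy Assumption 2 for some $\gamma>0$. Put $\bar r=r\log n$.*

*(a) For unrestricted summaries and estimators,*
$$R_{\rm sim}\ge c\{n^{-1/2}+\rho(\bar r,N)\},\qquad R_{\rm pt}\ge c\{n^{-1/2}+\bar r^{-1/2}\min(1,N/\bar r)^{1/\gamma}\}.$$

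*(b) If $N=1$ and the estimator uses $a$ only through its values on the retained rows, as (2) does, both bounds hold with $r$ in place of $\bar r$.*

*(c) If the indices and message do not depend on the outcomes, the worst-case risk is at least $cr^{-1/2}$, even for the single target $a=1$.*

Combining the upper and lower bounds gives the main conclusion.

**Corollary 1 (Accuracy–budget frontier).** *Under Assumptions 1 and 2 with the same $\gamma$,*
$$c\{n^{-1/2}+\rho(r\log n,N)\}\le R_{\rm sim}\le C\{n^{-1/2}+\rho(r,N)\}.$$
*For $N\le n$, balanced DML is fully efficient when $r/r_*\to\infty$. When $r\log n/r_*\to0$, no method has simultaneous risk $O(n^{-1/2})$.*

The critical budget is thus a weighted geometric mean of the sample size and the number of specifications. Part (c) explains the rate of UD-DML: no refinement of an outcome-blind skeleton can improve its order.

## 3 Two Learner Classes

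### 3.1 Tree Ensembles

Let $\mathcal Z=\mathbb R^d$. Let $\mathcal F$ consist of the functions $\int1_B\,d\mu(B)$, where $\mu$ is a signed measure on axis-parallel boxes with total variation at most $M$, and $M\ge2$. This class contains every tree ensemble, of any depth, whose absolute leaf values sum to at most $M$. It is also the type of model underlying the highly adaptive lasso (Benkeser and van der Laan, 2016).

Here the convex programs can be replaced by the self-balancing walk of Alweiss, Liu and Sawhney (2021), applied to dyadic boxes of ranks.

**Theorem 5 (Tree ensembles).** *For $N\le n$, a working sample with*
$$\max_jE\Delta_j\le C\sqrt N(\log n)^{d+1}/r$$
*can be selected in $O(nN\log^dn)$ arithmetic and table operations. Inequality (5) holds for every $\gamma\in(1,2)$. Hence the estimator is fully efficient, with valid Wald intervals, when $r\gg\sqrt{nN}(\log n)^{d+1}$ and $\zeta=o(n^{-1/2})$. Conversely,*
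$$R_{\rm sim}\ge R_{\rm pt}\ge c\{n^{-1/2}+\min(\bar r^{-1/2},\sqrt N/\bar r)\}.$$

### 3.2 Smooth Functions

Let $H^s$ be the Hölder ball of smoothness $s$ and radius $M\ge2$ on $[0,1]^d$. Products of its members lie in a multiple of $H^s$, and its entropy is $O(\epsilon^{-d/s})$. Disjoint bumps in one half of the cube verify Assumption 2. Corollary 1 therefore applies with $\gamma=d/s$ when $s>d/2$.

Pointwise inference needs fewer rows. Take $N=1$ and drop the index $j$. Suppose that $m_g\in H^\alpha$, $w_g\in H^\beta$ and $a\in H^\nu$, where
$$0<\nu\le\min(\alpha,\beta),\qquad \chi:=\frac{\alpha}{2\alpha+d}+\frac{\beta}{2\beta+d}>\frac12.\tag{6}$$
The second inequality is the usual product-rate condition for full-data DML. It allows one nuisance class to be non-Donsker.

**Theorem 6 (Pointwise inference).** *Under (6), for $r$ above a constant, a working sample can be selected in $O(n)$ operations on which cross-fitted DML with piecewise polynomial learners satisfies*
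$$\sup_aE|\hat\theta(a)-\theta(a)-P_n\varphi_a|\le C\{r^{-1/2-\nu/d}+n^{-\chi}\}.$$
*It is fully efficient, with valid Wald intervals, when $r\gg n^{d/(2\nu+d)}$. In this model,*
$$c\{n^{-1/2}+(r\log n)^{-1/2-\nu/d}\}\le R_{\rm pt}\le C\{n^{-1/2}+r^{-1/2-\nu/d}\}.$$
*The logarithm can be omitted for the estimators in Theorem 4(b).*

The exponent is that of randomised integration (Bakhvalov, 1959). Thus learning two nuisance functions on the retained rows costs nothing in rate beyond integrating the target weight. This holds even when $\nu<d/2$, where simultaneous root-$n$ accuracy is impossible at any budget.

Table 1 collects the results.

**Table 1.** Optimal errors and budgets, up to logarithms, for $N\le r$. The Hölder rows take $N=1$ and common smoothness $s>d/2$.

| Class | Risk | Error added to $n^{-1/2}$ | Budget for efficiency |
|---|---|---|---|
| Entropy exponent $\gamma<2$ | simultaneous | $N^{1/\gamma-1/2}r^{-1/\gamma}$ | $n^{\gamma/2}N^{1-\gamma/2}$ |
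| Tree ensembles | both | $\sqrt N/r$ | $\sqrt{nN}$ |
| Hölder | simultaneous | $r^{-s/d}$ | $n^{d/(2s)}$ |
| Hölder | pointwise | $r^{-1/2-s/d}$ | $n^{d/(2s+d)}$ |

## 4 Conclusions

A budget of $r$ rows does not force root-$r$ inference. If selection balances the losses and scores that the analysis may use, a vanishing fraction of the data supports nuisance fitting, estimation and variance estimation at full efficiency. Corollary 1 and Theorems 5 and 6 identify how small that fraction can be.

The lower bounds in Theorem 4(a) and (b) concern families of targets. This is unavoidable, because an unrestricted rule could compute one prespecified estimate and encode it in the summary. Their dependence on $N$ is a worst case over specifications that share one sample. If each specification may have its own sample, the case $N=1$ applies. A logarithmic gap remains for unrestricted estimators.

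The designs read all outcomes, so they save computation but not measurement. The general algorithm requires optimisation over $\mathcal G$, and the logarithmic factor for trees grows with dimension. We have not studied finite-sample performance numerically.

## Appendix A. Technical Details

### A.1 Two Gaussian Lemmas

Let $\xi$ be standard Gaussian in $\mathbb R^m$, let $\Gamma$ be its law, and let $D$ be the Euclidean unit ball. We use four published facts.

- **Isoperimetry.** If $\Gamma(K)\ge e^{-x}$, then $\Pr\{\operatorname{dist}(\xi,K)>\sqrt{2x}+t\}\le\frac12e^{-t^2/2}$ for $t\ge0$.
- **Log-concavity.** If $K$ is symmetric and convex, no translate of $K$ has larger measure. Its section by a hyperplane through the origin has $(m-1)$-dimensional Gaussian measure at least $\Gamma(K)$.
- **Correlation** (Royen, 2014). For symmetric convex sets, $\Gamma(K\cap K')\ge\Gamma(K)\Gamma(K')$.
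- **Duality** (Artstein, Milman and Szarek, 2004). For a symmetric convex body $T$ with polar $T^\circ$, we have $\log\mathcal N(D,\epsilon T^\circ)\le C\log\mathcal N(T,c\epsilon D)$, with universal constants. Here $\mathcal N(K,K')$ is the number of translates of $K'$ needed to cover $K$.

The first lemma is a version of the Kuelbs–Li and Li–Linde estimate. We include a proof because the constant must be independent of dimension.

**Lemma 1.** *Let $T\subset\mathbb R^m$ be bounded, convex and symmetric, with $\log\mathcal N(T,\epsilon D)\le A\epsilon^{-\gamma}$ for all $\epsilon>0$, where $\gamma<2$. Then*
$$\phi(\eta):=-\log\Pr\Big\{\sup_{t\in T}\langle\xi,t\rangle\le\eta\Big\}\le C\eta^{-1/\kappa}\qquad(0<\eta\le1).$$

*Proof.* Work in the span of $T$. By isoperimetry, $\eta T^\circ+\sqrt{2\phi(\eta)}D$ has measure at least $1/2$. By duality, it is covered by $\exp\{C\phi(\eta)^{\gamma/2}\eta^{-\gamma}\}$ translates of $2\eta T^\circ$. Each has measure at most $e^{-\phi(2\eta)}$, so
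$$\phi(2\eta)\le\log2+C\phi(\eta)^{\gamma/2}\eta^{-\gamma}.$$
For fixed $T$, $\phi(\eta)$ grows at most logarithmically as $\eta\to0$. Thus $V=\sup_{\eta\le1}\eta^{1/\kappa}\phi(\eta)$ is finite. Since $(1-\gamma/2)/\kappa=\gamma$, the display gives $V\le\log2+CV^{\gamma/2}$. Hence $V\le C$. ∎

The second lemma follows the argument of Rothvoss (2017).

**Lemma 2.** *There are universal $\epsilon>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $K$ be closed, convex and symmetric with $\Gamma(K)\ge e^{-\epsilon m}$, and let $H$ be a hyperplane through the origin. The projection $u$ of $\xi$ onto $K\cap H\cap[-1,1]^m$ is symmetrically distributed and satisfies $\operatorname{Var}\langle u,x\rangle\le|x|^2$ for all $x$. With probability at least $1/2$, at least $\epsilon m$ of its coordinates equal $\pm1$.*

*Proof.* The projection is odd and 1-Lipschitz. This gives symmetry and, by the Gaussian Poincaré inequality, the variance bound.

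By the law of large numbers, $\operatorname{dist}(\xi,[-1,1]^m)\ge c_1\sqrt m$ with probability tending to one, for a universal $c_1>0$. For $|I|\le\epsilon m$, let $K_I=K\cap\{|x_i|\le1,\ i\in I\}$. Correlation gives $\Gamma(K_I)\ge e^{-2\epsilon m}$, and the same bound holds for the section by $H$. Isoperimetry within $H$ gives
$$\operatorname{dist}(\xi,K_I\cap H)\le\operatorname{dist}(\xi,H)+2\sqrt{\epsilon m}+c_1\sqrt m/4$$
outside an event of probability $e^{-c_1^2m/32}$.

There are at most $e^{\epsilon m\log(e/\epsilon)}$ such sets $I$. For small $\epsilon$, all these distances are therefore below $c_1\sqrt m$ with probability tending to one.

On these events, suppose that $I=\{i:|u_i|=1\}$ has size at most $\epsilon m$. Removing inactive constraints shows that $u$ is also the projection onto $K_I\cap H$. This contradicts $|\xi-u|\ge c_1\sqrt m$. ∎

### A.2 Proof of Theorem 1

If $r<C_0N$, then $\rho(r,N)\asymp r^{-1/2}$. Property (4) is immediate, and the entropy integral bound gives $E\Delta_j\le Cr^{-1/2}$. Now suppose that $r\ge C_0N$.

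*One move.* For a group $J$ of size $m$, let
$$T_j=\{(Lb_ih(O_i)/\sqrt m)_{i\in J}:h\in\mathcal H_j\}.$$
Since $Lb_i\le1$, this set has Euclidean entropy at most $C\epsilon^{-\gamma}$ at scale $\epsilon$. The last constraint in (3) says that $\sup_{t\in T_j}\langle u,t\rangle\le\eta$ for all $j$, where $\eta=C_1(N/m)^\kappa$. By Lemma 1 and correlation, the set it defines has measure at least
$$\exp(-CN\eta^{-1/\kappa})=\exp(-CC_1^{-1/\kappa}m).$$
Let $\epsilon$ now be the constant of Lemma 2. Choose $C_1$ so that this measure is at least $e^{-\epsilon m}$. Since $m\ge\lfloor r/8\rfloor$, we may then choose $C_0$ so that $\eta\le1$ and $m\ge\max(m_0,N)$.

For each row, at least one of the values $u_i=\pm1$ sends its weight to zero or to the cap. By Lemma 2 and symmetry, the move therefore removes at least $\epsilon m/4$ rows from the free set in expectation.

*Support.* Stage $k$ ends with at most $L_k$ free rows. At most $L_k$ rows are at the cap, because the weights sum to one. Thus it ends with at most $2L_k$ positive weights and starts with at most $4L_k$. The final support has size at most $2L_1\le r$.

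*Number of sweeps.* Fix a stage and write $L=L_k$. Let $F_t$ be the number of free rows after $t$ sweeps, and let $\tau$ be the total number of sweeps. While $t<\tau$, $F_t$ decreases by at least $\epsilon L/4$ in conditional expectation. As $F_0\le4L$, we obtain $E\tau\le16/\epsilon$. The weights are bounded martingales, so $E\lambda_i=1/n$ at the start and end of every stage. This proves unbiasedness.

We also need a weighted version of this bound. Each sweep has at least two groups, and those not containing a given row $i$ hold at least $L/3$ free rows. Their moves are conditionally independent of the new weight of row $i$. Hence, on $\{t<\tau\}$,
$$E\{\lambda_i(t+1)F_{t+1}\mid\text{past}\}\le\lambda_i(t)(F_t-\epsilon L/12).$$
Summing over $t$ gives
$$E\sum_{t<\tau}\lambda_i(t)\le\frac{48}{\epsilon n}.\tag{7}$$

*Variance.* By Lemma 2, a sweep changes the weighted average of $h$ by a martingale increment with conditional variance at most
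$$\sum_ib_i^2h(O_i)^2\le L^{-1}\sum_i\lambda_i(t)h(O_i)^2.$$
By (7), the total variance is at most $C\,P_nh^2\sum_kL_k^{-1}\le C\,P_nh^2/r$.

*Balance.* By (3), a sweep in stage $k$ changes every average over every $\mathcal H_j$ by at most $4C_1\rho(B_k,N)$. Therefore
$$E\max_j\Delta_j\le C\rho(r,N)\sum_{k\ge1}(2^{-k/\gamma}+k^{-4/\gamma})\le C\rho(r,N).$$
The expected number of moves is at most $C\sum_kL_k/B_k\le Cn/r$, as stated in Section 2.3. ∎

### A.3 Proof of Theorem 2

Drop the index $j$ and put $\delta_n=n^{-1/(2+\gamma)}$.

*A maximal inequality.* For a uniformly bounded class with uniform entropy integral $J(\delta)$, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$E\sup_{\|h\|\le\delta}|(P_n-P)h|\le Cn^{-1/2}J(\delta)\{1+J(\delta)/(\delta^2\sqrt n)\}.$$
For a fixed multiple of $\mathcal H$ and $\delta_n\le\delta\le C$, the right side is at most $Cn^{-1/2}\delta^{1-\gamma/2}$. The Hoffmann-Jørgensen inequality gives the same bound for the root mean square of the supremum. Summing over the radii $2^k\delta_n$ yields a random variable $U$ such that, throughout this class,
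$$|(P_n-P)h|\le U(\|h\|+\delta_n),\qquad EU^2\le C\delta_n^2.\tag{8}$$
Taking $\delta$ constant shows that $V=\sup_h|(P_n-P)h|$ satisfies $EV^2\le C/n$.

*Nuisance errors.* Write $e_g=1/w_g\ge1/M$. The population excess losses in (1) are $P\{e_g(f-m_g)^2\}$ and $P\{e_g(f-w_g)^2\}$. Both losses are Lipschitz in $f$.

Let $x$ be the largest of the four $L_2(P)$ fitting errors. Passing from $P_S$ to $P_n$ and then to $P$ gives
$$x^2\le C\{\zeta+\Delta+U(x+\delta_n)\}.$$
Hence
$$x^2\le C(\zeta+\Delta+U^2+\delta_n^2).\tag{9}$$

*The score.* We have $\|\hat\psi-\psi\|\le Cx$ and
$$E(\hat\psi-\psi\mid Z)=e_0(\hat w_0-w_0)(\hat m_0-m_0)-e_1(\hat w_1-w_1)(\hat m_1-m_1),\tag{10}$$
where the fits are held fixed. With $\theta=\theta(a)$, define
$$R_1=P_S\{a(\hat\psi-\theta)\}-P_n\{a(\psi-\theta)\}.$$
Then
$$R_1=(P_S-P_n)\{a(\hat\psi-\theta)\}+(P_n-P)\{a(\hat\psi-\psi)\}+P\{a(\hat\psi-\psi)\}.$$
By (8)–(10), $\sup_a|R_1|\le C(\zeta+\Delta+U^2+\delta_n^2)$.

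*The denominator.* Put $R_2=|P_Sa-Pa|$. We claim that
$$|\hat\theta(a)-\theta(a)-P_n\varphi_a|\le C\{|R_1|+R_2|P_n\varphi_a|+R_2^2\}.\tag{11}$$
If $R_2\le\epsilon_0/2$, this follows from $\hat\theta-\theta=(Pa\,P_n\varphi_a+R_1)/P_Sa$. Otherwise it holds because the left side is bounded. Since $R_2\le C\Delta+V$, $|P_n\varphi_a|\le CV$ and $\Delta\le C$, taking suprema and expectations proves (5).

*Studentisation.* The function $a^2(\hat\psi-\hat\theta)^2$ lies in a fixed multiple of $\mathcal H$. Consequently,
$$|\hat\sigma^2(a)-P\varphi_a^2|\le C\{\Delta+V+x+|\hat\theta(a)-\theta(a)|\}.$$
For $r\ge r_*$ and $N\le n$, we have $\sqrt n\rho(r,N)=(r_*/r)^{1/\gamma}$. Theorem 1, the central limit theorem for bounded variables and Slutsky's lemma complete the proof. ∎

### A.4 Proof of Theorem 3

Let $P'$ be the empirical measure of one half and $P_S$ its working sample. Condition on the fits from the other half. For $h\in t\mathcal H_j$, write
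$$P_S\hat\psi-P'\psi=(P_S-P')h+(P_S-P')(\hat\psi-h)+(P'-P)(\hat\psi-\psi)+P(\hat\psi-\psi).$$
By Theorem 1, the expected absolute values of the first two terms are at most $Ct\rho(r,N)$ and $C\|\hat\psi-h\|/\sqrt r$. By independence, that of the third is at most $C\|\hat\psi-\psi\|/\sqrt n$.

Now average over the fits. We have $E\|\hat\psi-\psi\|\le C(\epsilon_m+\epsilon_w)$. By (10) and Cauchy–Schwarz, the last term contributes at most $2\epsilon_m\epsilon_w$. Averaging the two halves proves the result. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

In every law below, $W$ is a fair coin independent of $X$, and $Y\in\{\pm1\}$. Thus $w_{jg}=2$.

*Parametric bounds.* Compare $E(Y\mid W,X)=0$ with $E(Y\mid W,X)=tW$. The average treatment effects differ by $t$. The Kullback–Leibler divergence is $O(nt^2)$ for the full data and $O(rt^2)$ for an outcome-blind summary. Le Cam's two-point inequality gives the $n^{-1/2}$ terms and part (c).

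*The hard family.* Put
$$b=6r\log n,\qquad q=\min(N,\lfloor b\rfloor),\qquad v=\lceil4b/q\rceil,\qquad \delta=c_0(2v)^{-1/\gamma}.$$
Take the points $z_0,\dots,z_{2v}$ of Assumption 2. For $\sigma\in\{\pm1\}^{q\times v}$, define $s_j(z_{2i-1})=\sigma_{ji}$ and $s_j(z_{2i})=-\sigma_{ji}$.

Let $G\in\{0,1\}$ be a fair coin. If $G=0$, set every $Z_j=z_0$. If $G=1$, draw $(Z_1,\dots,Z_q)$ with density
$$1+\frac12\sin\Big\{q^{-1/2}\sum_{j\le q}s_j(Z_j)\Big\}\tag{12}$$
relative to the uniform law on $\{z_1,\dots,z_{2v}\}^q$. Set $Z_j=Z_1$ for $j>q$, and let $E(Y\mid W,X)=c_0WG$. Call this law $P_\sigma$. Each $Z_j$ determines $G$, so Assumption 2 places all the outcome regressions in $\mathcal F$.

Under the uniform law, the $s_j(Z_j)$ are independent signs. Given $G=1$, the marginal density of $Z_j$ is therefore $1+\mu s_j$, where
$$\mu=\tfrac12\sin(q^{-1/2})\cos^{q-1}(q^{-1/2})\ge cq^{-1/2}.$$

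For $\tau\in\{\pm1\}^v$, choose $f_\tau\in\mathcal F$ with values $0$, $\delta\tau_i$ and $-\delta\tau_i$ at $z_0$, $z_{2i-1}$ and $z_{2i}$. Then $a_\tau=(1+f_\tau)/2$ is an admissible target, and
$$\theta_j(a_\tau)=c_0\frac{1+x}{2+x},\qquad x=E\{f_\tau(Z_j)\mid G=1\}=\frac{\delta\mu}{v}\langle\sigma_j,\tau\rangle.\tag{13}$$
The derivative with respect to $x$ is at least $c_0/7$ on $[-1/2,1/2]$.

*Information in a summary.* Let $\sigma$ be uniform, and let $\mathsf S$ be the summary. Let $P_0$ be the law obtained by deleting the sine term from (12). Then $P_\sigma\le\frac32P_0$.

Fix an index set $J$ and a message. The probability of returning them, with $O_J$ in a set $B$, is at most $(3/2)^rP_0^{\otimes|J|}(B)$. There are at most $n^r$ index sets and $n^{4r}$ messages. Thus the law of $\mathsf S$ has density at most $n^{5r}(3/2)^r$ relative to a probability law that does not depend on $\sigma$. The mutual information therefore satisfies
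$$I(\sigma;\mathsf S)\le b.$$

*Two posterior draws.* Given $\mathsf S$, draw $\sigma'$ independently from the posterior law of $\sigma$. Pinsker's inequality gives
$$\Pr(\sigma_{ji}\ne\sigma'_{ji})=\tfrac12\big[1-E\{E(\sigma_{ji}\mid\mathsf S)^2\}\big]\ge\tfrac12-I(\sigma_{ji};\mathsf S).$$
The coordinates of $\sigma$ are independent, so these informations sum to at most $b\le qv/4$. Hence, for some $j$, the Hamming distance $H$ between $\sigma_j$ and $\sigma'_j$ satisfies
$$EH\ge v/4.\tag{14}$$

The pairs $(\sigma,\mathsf S)$ and $(\sigma',\mathsf S)$ have the same law. By the triangle inequality, twice the Bayes risk is at least the expected distance between their target values. Now
$$\max_\tau|\langle\sigma_j-\sigma'_j,\tau\rangle|=2H.$$
For uniform $\tau$, Khintchine's inequality gives
$$E_\tau|\langle\sigma_j-\sigma'_j,\tau\rangle|\ge\sqrt H\ge H/\sqrt v.$$
By (13) and (14), $R_{\rm sim}\ge c\delta\mu$ and $R_{\rm pt}\ge c\delta\mu/\sqrt v$. Since $v\asymp b/q$, part (a) follows.

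*Part (b).* Use the same model, but let $Z$ be uniform on $z_1,\dots,z_{2r}$ when $G=1$. Take $f(z_0)=0$ and $f(z_i)=\delta t_i$, where $\delta=c_0(2r)^{-1/\gamma}$, and let $a=(1+f)/2$.

A set $U$ of at least $r$ of these points is absent from the retained rows. Reversing the signs on $U$ leaves the estimate unchanged, but changes $x$ in (13) by $\delta|\sum_{i\in U}t_i|/r$. The maximum of this change over $t$ is at least $\delta$, and its mean is at least $c\delta/\sqrt r$. This classical quadrature argument proves (b). ∎

For Corollary 1, combine part (a) with Theorems 1 and 2, taking $\zeta\le1/n$ and using $E\sup_a|P_n\varphi_{j,a}|\le Cn^{-1/2}$. If $\bar r/r_*\to0$, then $\sqrt n\rho(\bar r,N)$ equals either $(r_*/\bar r)^{1/\gamma}$ or $(n/\bar r)^{1/2}$. Both diverge, since $r_*\le n$. ∎

### A.6 Proof of Theorem 5

*Entropy.* Intersections of boxes are boxes, so $\mathcal G$ lies in a constant multiple of $\mathcal F$. Fix $Q$ and a small $\epsilon$. After a randomised probability integral transform, each coordinate is uniform and boxes remain boxes. Rounding endpoints to multiples of $2^{-k}\asymp\epsilon^2$ changes an indicator by $O(\epsilon)$ in $L_2(Q)$.

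A rounded box is a disjoint union of dyadic boxes, with at most $2^d$ of each of the $(k+1)^d$ shapes. It therefore suffices to cover the absolutely convex hull of the indicators of one shape at scale $\eta=\epsilon/(k+1)^d$.

At most $1/\eta$ boxes of this shape have mass above $\eta$. A volume bound covers their hull with entropy $C\eta^{-1}\log(1/\eta)$. The other $O(\epsilon^{-2d})$ indicators have norm at most $\sqrt\eta$. Sampling from a convex combination approximates it within $\eta$ by an average of $O(1/\eta)$ signed indicators, which gives the same entropy bound.

The total entropy is $\epsilon^{-1}$ times a power of $\log(1/\epsilon)$. Thus Assumption 1(i) holds for every $\gamma\in(1,2)$.

*Selection.* Replace each coordinate by its rank, breaking ties arbitrarily, and put $\ell=\lceil\log_2n\rceil+1$. Give row $i$ the vector $x_i$ with entries $A_gY^t1\{Z_j\in B\}$, indexed by $j,g,t$ and dyadic rank boxes $B$. It has at most $3N\ell^d$ nonzero entries, each bounded by one.

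Repeat the following until at most $r/2$ rows are active. If their number is odd, set one aside with its current weight. Pair the others, keep one row of each pair, and double its weight. At most $r/2+\log_2n$ rows remain. This is at most $r$ unless $r<2\log_2n$, in which case the claimed bound is trivial.

Within a round, let $v_t$ be the difference of the vectors in pair $t$, divided by $2(3N\ell^d)^{1/2}$. Then $|v_t|\le1$. Put $\Lambda=8\log n$ and $s_0=0$. Choose a sign $\sigma_t$ with conditional mean $-\langle s_{t-1},v_t\rangle/\Lambda$, clipped to $[-1,1]$. Set $s_t=s_{t-1}+\sigma_tv_t$, and keep the first row of the pair if $\sigma_t=1$. Sparsity of the vectors gives the operation count.

*Balance.* For the analysis, whenever clipping would occur, set $\sigma_t$ equal to the unclipped mean instead. Hoeffding's lemma gives
$$Ee^{\langle x,s_t\rangle}\le e^{\langle x,v_t\rangle^2/2}\,Ee^{\langle x-v_t\langle v_t,x\rangle/\Lambda,\ s_{t-1}\rangle}.$$
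Since $\Lambda|x-v_t\langle v_t,x\rangle/\Lambda|^2+\langle x,v_t\rangle^2\le\Lambda|x|^2$, induction yields $Ee^{\langle x,s_t\rangle}\le e^{\Lambda|x|^2/2}$. The probability of any clipping, over all rounds, is therefore at most $2ne^{-\Lambda/2}$.

Each rank box is a disjoint union of at most $(2\ell)^d$ dyadic boxes. There are at most $6Nn^{2d}$ choices of a box and of $j,g,t$. A union bound shows that, with probability $1-O(1/n)$, every signed box sum in every round is at most $C\sqrt N\ell^{d+1}$ in absolute value.

A round changes a weighted average by this signed sum times the current common weight. These weights double in each round and end at $O(1/r)$. Summing proves the bound on $E\Delta_j$. Efficiency and studentisation follow from Section A.3.

*Lower bound.* Single points are boxes, so Assumption 2 holds with $\gamma=1$. In Section A.5, replace $f_\tau$ by $(1_{\{z_{2i-1}\}}-1_{\{z_{2i}\}})/2$, with $i$ uniform on $\{1,\dots,v\}$. Then $x=\mu\sigma_{ji}/(2v)$. By (14), $R_{\rm pt}\ge c\mu/v\asymp\sqrt q/b$. Together with the parametric bound, this is the stated result. ∎

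### A.7 Proof of Theorem 6

*Selection.* Split the data into equal halves, discarding one row if $n$ is odd. Partition the cube into $K\asymp r$ dyadic cells, and put $p=\lceil\max(\alpha,\beta)\rceil$. Let $\mathcal V$ be spanned by the functions $A_gY^tf(Z)$, where $t\le2$ and $f$ is piecewise polynomial of degree at most $6p$. Its dimension on one cell is a constant $v$. Choose $K$ so that $4Kv\le r$.

Within each half, divide the rows of each cell into groups of at most $\lceil n/K\rceil$ rows, using at most $2K$ groups in all. Start from equal weights and treat the groups independently.

While a group has more than $v$ positive weights, take $v+1$ of those rows and find a nonzero vector on them that annihilates $\mathcal V$. Its entries sum to zero, so they have both signs. Move along this vector or its negative until a weight vanishes, choosing the direction so that the move has mean zero. This is the flight step of Deville and Tillé (2004), without upper caps.

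Each step costs $O(1)$ operations and removes a row. At most $r$ rows remain in total. For a half with empirical measure $P'$ and working sample $P_S$, all averages over $\mathcal V$ are preserved exactly. Each group keeps its mass, which is $O(1/K)$. Independence and unbiasedness therefore give, for every bounded $h$,
$$E\{(P_S-P')h\}^2\le C\|h\|_\infty^2/K.\tag{15}$$

*Learning.* Minimise (1) over piecewise polynomials of degree at most $p$, bounded by a sufficiently large constant. Use dyadic partitions with
$$K_m\asymp\min(K,n^{d/(2\alpha+d)}),\qquad K_w\asymp\min(K,n^{d/(2\beta+d)})$$
cells, both at most $K$. The losses lie in $\mathcal V$, so these are also the minimisers for the entire half.

Consider a uniformly bounded convex class of dimension $k$ and a Lipschitz loss whose excess risk dominates the squared $L_2$ distance to the best member. Empirical minimisation then has expected excess risk $O(k/n)$ (Bartlett, Bousquet and Mendelson, 2005, Section 5). Both losses qualify, by Section A.3. Taylor approximation now gives root mean squared errors
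$$\epsilon_m\le C\max(r^{-\alpha/d},n^{-\alpha/(2\alpha+d)}),\qquad \epsilon_w\le C\max(r^{-\beta/d},n^{-\beta/(2\beta+d)}).$$

*Evaluation.* Use (2) with the average of the two working samples, evaluating each with the fits from the other half. Let $a_K$ be the piecewise Taylor approximation of $a$, so that $\|a-a_K\|_\infty\le CK^{-\nu/d}$. Since $a_K(\hat\psi-\theta)\in\mathcal V$, (15) gives
$$E|(P_S-P')\{a(\hat\psi-\theta)\}|\le Cr^{-1/2-\nu/d}.$$
In the notation of (11), cross-fitting and (10) yield
$$E|R_1|\le C\{r^{-1/2-\nu/d}+(\epsilon_m+\epsilon_w)n^{-1/2}+\epsilon_m\epsilon_w\},\qquad ER_2^2\le C(r^{-1-2\nu/d}+n^{-1}).$$

By symmetry suppose that $\alpha\le\beta$. Then (6) implies $\beta>d/2$. If $r\ge n^{d/(2\alpha+d)}$, we have $\epsilon_m\epsilon_w\le Cn^{-\chi}$. Otherwise $\epsilon_m\le Cr^{-\nu/d}$, and $\epsilon_w\le Cr^{-1/2}$ because (6) gives
$$n^{-\beta/(2\beta+d)}\le n^{-d/\{2(2\alpha+d)\}}\le r^{-1/2}.$$
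In both cases $E|R_1|\le C(r^{-1/2-\nu/d}+n^{-\chi})$, and (11) proves the expansion.

The function $a_K^2(\hat\psi-\hat\theta)^2$ also lies in $\mathcal V$. The variance estimate is therefore within $o_P(1)$ of its cross-fitted full-data version, which is consistent. Rounding the weights to multiples of $n^{-3}$ perturbs all losses and averages by $O(n^{-2})$ and leaves these bounds unchanged.

*Lower bound.* Apply the proof of Theorem 4 with targets in $H^\nu$ and $\gamma=d/\nu$. Place $z_1,z_2,\dots$ in one half of the cube and $z_0$ at a corner outside that half. The laws in that proof have $w_g=2$. Their outcome regressions extend to constants or to a small multiple of one fixed smooth function, so they belong to the present model. Parts (a) and (b) give the stated bounds. ∎
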